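# A rank-based sufficient condition for noisy joint support set reconstruction with partial Fourier and other isotropic matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact reconstruction of the joint support set of $S$ vectors of length $N$ and sparsity $K$, each observed through the same $M\times N$ matrix. Park, Ryu and Lee [1] gave the condition $M=\Omega(\frac KS\log(N/K)+K)$ for exhaustive search and independent columns. We allow dependent columns. The rows are i.i.d., isotropic and obey a fourth-moment bound, as in random partial Fourier matrices. The noise is sub-Gaussian and the signal is fixed.

Suppose that any $k$ nonzero rows of the signal have effective rank at least $\min(k,r)/4$ above the noise level, where $r\le\min(S,K)$. No bound on the dynamic range or on the angles between rows is imposed. If $r+\log N\ge\log^2K$, a polynomial-time decoder succeeds with probability at least $1-2/K$ from $O(\frac Kr\log(N/K)+K)$ measurements. This holds for every support when the matrix rows are sub-Gaussian. It holds for all but an arbitrarily small fixed fraction of the supports when the entries are bounded and $K\le N^{1-\varepsilon}$.

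For bounded entries and every support, $O(K\log K+\kappa\log N)$ measurements suffice, where $\kappa$ is the largest ratio of size to effective rank among sets of nonzero rows. For Walsh matrices, we show that both terms are necessary in the worst case.

**Keywords:** compressed sensing, joint support set, partial Fourier matrix, effective rank

## 1. Introduction

In compressed sensing, a sparse vector is identified from fewer linear measurements than its length. In the multiple measurement vectors (MMV) model, $S$ sparse vectors share a support set and a measurement matrix. The question is how far this sharing lowers the number $M$ of measurements per vector.

Much is known for Gaussian matrices. Following Duarte *et al.* [2] and Tang and Nehorai [3], Park, Ryu and Lee [1] stated the condition $M=\Omega(\frac KS\log(N/K)+K)$ for a joint typicality decoder. Park, Yu and Lee [4] treated a separate matrix for each vector. Jin and Rao [5] found the exact threshold for fixed $K$ and $S$. Obozinski *et al.* [6] showed that the group Lasso is governed by the angles between the signal rows. For the rank-aware pursuits of [7], Blanchard and Davies [8] showed without noise that the signal rank reduces the $\log N$ term.

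Applications such as array processing use Fourier matrices, in which an incorrect column can be a function of the correct ones. For such matrices, the single-vector guarantee of Candès and Plan [9] and the MMV guarantee of Lee *et al.* [10] take $M$ of order $K\log N$. The gains with $S$ in [11], [12] assume independent random directions for the signal rows. Random supports for a single vector are studied in [13].

We give a sufficient condition that covers these matrices and has three consequences. First, the bound of [1], with an effective rank $r$ in place of $S$, is attained in polynomial time by partial Fourier matrices on most supports, provided that $K\le N^{1-\varepsilon}$ and $r+\log N\ge\log^2K$. For $r\ge\log^2N$, this lowers $K\log N$ to $O(K)$. Second, $O(K\log K+\kappa\log N)$ measurements suffice on every support. Third, this last order is worst-case optimal for Walsh matrices, so the exceptional supports cannot be removed.

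Several ingredients are borrowed. The projected residual is the statistic of [1], and its whitening comes from [7], [8]. Sample splitting with robust means was used for support recovery in [14]. The comparison with an ideal run follows [15], and our reuse of samples is in the spirit of [16]. The new step is to let small fresh batches decide the order in which indices enter, and to bound their total size by effective ranks. One further block can then reject the incorrect indices in every round, so that the $\log N$ cost is paid only once.

Sec. 2 fixes the model. Sec. 3 defines the decoder and proves the lemmas. Sec. 4 contains the theorems, and Sec. 5 concludes.

## 2. Notations and system model

The conjugate transpose, pseudo inverse and spectral norm of $A$ are $A^*$, $A^\dagger$ and $\|A\|$. Logarithms are natural. The symbol $\lesssim$ hides an absolute constant and refers to the semidefinite order for matrices. We write $\asymp$ when it holds in both directions.

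The model is
$$Y=FX+Z\in\mathbb C^{M\times S}.\tag{1}$$
The signal $X\in\mathbb C^{N\times S}$ is deterministic and has rows $x^j$. Its nonzero rows form the joint support set $\mathcal I$, with $|\mathcal I|=K\ge2$. For an index set $\mathcal R$, $F_{\mathcal R}$ collects columns of $F$ and $X_{\mathcal R}$ collects rows of $X$.

The rows of $F$ are independent copies of a row vector $a$ with
$$\mathbb E[a^*a]=I,\qquad \mathbb E[|a_j|^2a^*a]\preceq\mu I\quad\text{for all }j,\tag{2}$$
where $\mu\ge1$. Standard Gaussian rows have $\mu=3$. The second condition follows from the first if the entries are *bounded*, meaning $|a_j|^2\le\mu$. Uniformly drawn rows of a Fourier or Walsh matrix have $\mu=1$.

The rows of $Z$ are independent of $F$. They are independent copies of a row vector $z$ with $\mathbb E\exp(\operatorname{Re}zu)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb C^S$. Hence $\mathbb Ez=0$ and $\mathbb E[z^*z]\preceq2\sigma^2I$. The Gaussian noise of [1] is included.

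Fix $\delta\in(0,1/2]$ and a level $\nu>0$, with
$$\Lambda:=\log\frac{2K}\delta,\qquad L:=\log\frac{2N}\delta,\qquad \nu\ge\sigma^2\Big(1+\frac S\Lambda\Big).\tag{3}$$
For $\mathcal R\subset\mathcal I$, let $G_{\mathcal R}:=X_{\mathcal R}^*X_{\mathcal R}$. The usual ridge leverage scores and the *effective rank* are
$$\ell_i(\mathcal R):=x^i(G_{\mathcal R}+\nu I)^{-1}(x^i)^*\le1\quad(i\in\mathcal R),\qquad d(\mathcal R):=\sum_{i\in\mathcal R}\ell_i(\mathcal R).$$
Thus $d(\mathcal R)$ is the sum of $\lambda/(\lambda+\nu)$ over the eigenvalues $\lambda$ of $G_{\mathcal R}$, and it increases with $\mathcal R$. We put
$$d_k:=\min_{|\mathcal R|=k}d(\mathcal R),\qquad \kappa:=\max_{1\le k\le K}\frac k{d_k}\ge1,\qquad \Gamma:=\sum_{k=1}^K\frac{\Lambda^2}{\Lambda+d_k}\le K\Lambda.\tag{4}$$
For an integer $1\le r\le\min(S,K)$, let $\mathcal X_r$ be the class of signals with $d_k\ge\min(k,r)/4$ for all $k$. Its members have $\kappa\le4K/r$.

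Effective ranks do not decrease when rows are scaled by factors of modulus at least one. Nor do they decrease when $X$ is multiplied on the right by a square matrix whose singular values are at least one. So $\mathcal X_r$ allows unbounded dynamic range and nearly parallel rows.

*Example.* Let $144\le S\le K$, and let $X_{\mathcal I}$ have i.i.d. $\mathcal N(0,\alpha^2)$ entries with $s:=\alpha\sqrt S/3\ge\sqrt\nu$. With equality in (3), $\alpha^2\ge18\sigma^2$ is enough. Then $X\in\mathcal X_{\lfloor S/9\rfloor}$ with probability at least $1-2Ke^{-S/144}$.

To see this, take $|\mathcal R|=k\le S/9$ and let $s_i$ be the singular values of $X_{\mathcal R}$. The function $\phi=(\sum_i(2s-s_i)_+^2)^{1/2}$ is 1-Lipschitz in the Frobenius norm. The Gaussian tail bound for the least singular value [20] gives $\mathbb E\phi\le\alpha\sqrt{2k}$. If $d(\mathcal R)<k/4$, then more than half of the $s_i$ are below $s$, so $\phi>\alpha\sqrt{kS/18}$. By Gaussian concentration this has probability at most $e^{-kS/144}$. A union bound over $\mathcal R$ and the monotonicity of $d$ give the claim.

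## 3. Screening and ordering decoder

The decoder uses the mean estimator of Lugosi and Mendelson [17], in the polynomial-time form of Hopkins [18, Theorem 1.2]. We apply it to complex vectors through their real and imaginary parts.

**Lemma 1** ([17], [18]): There is an absolute constant $c_0\ge1$ with the following property. Let $t\ge1$ and $n\ge c_0t$. From $n$ independent copies of a vector with covariance $\Sigma$, one can compute in polynomial time an estimate of its mean whose squared error is at most $c_0(\operatorname{tr}\Sigma+t\|\Sigma\|)/n$ with probability at least $1-e^{-t}$.

We call $t$ the confidence parameter. Split the rows of $(F,Y)$ into a *fitting*, a *screening* and an *ordering* block, each of size $m=\lfloor M/3\rfloor$. A bar marks the fitting block, and $\bar f_j$ is the $j$th column of $\bar F$. For a set $\mathcal T$ of indices found so far, define
$$Q:=I-\bar F_{\mathcal T}\bar F_{\mathcal T}^\dagger,\qquad \hat G:=\frac{\bar Y^*Q\bar Y}m,\qquad W:=(\hat G+\nu I)^{-1/2},\qquad D:=\operatorname{tr}(\hat GW^2).$$
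For $j\notin\mathcal T$, let $u_j$ be the unit vector in the direction of $(\bar f_j^*Q\bar YW)^*$, or a fixed unit vector if this is zero. A row $(a,y)$ outside the fitting block yields
$$\xi_j:=a_j^*\,(y-a_{\mathcal T}\bar F_{\mathcal T}^\dagger\bar Y)\,W.\tag{5}$$

Let $\beta,g\ge1$ be the absolute constants of Lemma 4 below. Put $h=256\beta^4$, fix $c$ with $4^{c-3}\ge h+8$, and put $b=c_0\beta(\beta+1+c)$. Finally, set
$$n_0:=\lceil b\mu\Lambda\rceil,\qquad \tau:=\sqrt{b\mu L/m},\qquad \theta_n:=\max\{\sqrt{n_0/n},\,2\tau\}.$$

**Definition 2:** The decoder starts with $\mathcal T=\emptyset$ in Phase 1 and repeats the following round.

1. If $D\le g\Lambda$, move permanently to Phase 2. The *statistic* of $j\notin\mathcal T$ is $\xi_ju_j$ in Phase 1 and $\xi_j$ in Phase 2.
2. Estimate the mean of each statistic from the whole screening block, with confidence parameter $cL$. Let $\mathcal L$ be the set of indices whose estimate has norm above $\tau$. If $\mathcal L=\emptyset$, output $\mathcal T$ and halt.
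3. Take successive batches of unused rows from the ordering block, doubling the size $n$ each time. The first size is $n_0$ in Phase 1 and $n_0+\lfloor m/(8K)\rfloor$ in Phase 2. On each batch, estimate the means for $j\in\mathcal L$ with confidence parameter $c\Lambda$, and let $v_j$ be the norms of the estimates. Put
$$\mathcal U_n=\{j\in\mathcal L:v_j>2\theta_n\},\qquad \mathcal V_n=\{j\in\mathcal L:v_j>7\beta\theta_n\}.$$
4. End the round at the first batch with $nD\le hn_0\Lambda|\mathcal V_n|$ in Phase 1, or with $\mathcal V_n\ne\emptyset$ in Phase 2. Add $\mathcal U_n$ to $\mathcal T$.

The decoder fails if it exhausts the ordering block or outputs a set other than $\mathcal I$. It runs in polynomial time and is given only $F,Y,K,\mu,\nu$ and $\delta$.

The analysis uses two events of the fitting block. The first involves only the correct columns:
$$\mathrm E_{\rm cond}:=\Big\{\tfrac12I\preceq\tfrac1m\bar F_{\mathcal I}^*\bar F_{\mathcal I}\preceq2I\Big\}.\tag{6}$$

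**Lemma 3:** Let $m\ge\Lambda$ and $E:=\bar Z^*\bar Z/m$. On an event $\mathrm E_{\rm noise}$ of probability at least $1-\delta/4$, we have $\|E\|\lesssim\nu$ and $\operatorname{tr}E\lesssim\nu\Lambda$.

*Proof:* For unit vectors $u,v$, the variable $\operatorname{Re}(v^*\bar Zu)$ is sub-Gaussian with parameter $\sigma^2$. A union bound over $1/4$-nets of sizes $9^{2m}$ and $9^{2S}$ gives $\|\bar Z\|^2\lesssim\sigma^2(m+S+\Lambda)$ with the stated probability. Hence $\|E\|\lesssim\sigma^2(1+S/m)\le\nu$, and $\operatorname{tr}E\le\min(m,S)\|E\|\lesssim\sigma^2S\le\nu\Lambda$. ∎

**Lemma 4:** There are absolute constants $\beta,g\ge1$ such that the following holds on $\mathrm E_{\rm cond}\cap\mathrm E_{\rm noise}$ for every $\mathcal T\subset\mathcal I$. Write $\mathcal R=\mathcal I\setminus\mathcal T$ and $d=d(\mathcal R)$.

(a) For $i\in\mathcal R$, $\ \ell_i(\mathcal R)/\beta\le\|x^iW\|^2\le\beta\ell_i(\mathcal R)$.

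(b) If $D\le g\Lambda$, then $d\le\beta\Lambda$. If $D>g\Lambda$, then
$$D\le\beta d,\qquad \Lambda+d\le\beta D,\qquad \sum_{i\in\mathcal R}|x^iWu_i|^2\ge d/\beta.$$

(c) Given the fitting block, each $j\notin\mathcal T$ has $\mathbb E\xi_j=x^jW$. The matrix $\mathbb E[\xi_j^*\xi_j]$ has norm at most $\beta\mu$ and trace at most $\beta\mu(d+\Lambda)$.

*Proof:* Write $G=G_{\mathcal R}$ and $H=\bar F_{\mathcal R}^*Q\bar F_{\mathcal R}/m$. The matrix $H$ is a Schur complement of the matrix in (6), so $\frac12I\preceq H\preceq2I$. From $Q\bar Y=Q\bar F_{\mathcal R}X_{\mathcal R}+Q\bar Z$ we obtain
$$\tfrac14G-E\preceq\hat G\preceq4G+2E.\tag{7}$$
By Lemma 3, $\hat G+\nu I\asymp G+\nu I$. This proves (a). Together with $W^2\preceq I/\nu$, it also gives
$$\|WGW\|+\|WEW\|\lesssim1,\qquad \operatorname{tr}(GW^2)\asymp d,\qquad \operatorname{tr}(EW^2)\lesssim\Lambda.\tag{8}$$

By (7) and (8), $D\lesssim d+\Lambda$ and $d\lesssim D+\Lambda$. If we fix $g$ large and then $\beta$ large, all of (b) follows except the last inequality. For that one, put
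$$A=X_{\mathcal R}W,\qquad P=\tfrac1m\bar F_{\mathcal R}^*Q\bar YW=HA+B,\qquad B=\tfrac1m\bar F_{\mathcal R}^*Q\bar ZW.$$
We have $\|A\|_F^2\asymp d$ and $\|B\|_F^2\le2\operatorname{tr}(EW^2)\lesssim\Lambda$. For large $g$, the condition $D>g\Lambda$ therefore forces $\|B\|_F\le\|A\|_F/4$. It follows that $\operatorname{Re}\operatorname{tr}(AP^*)\ge\|A\|_F^2/4$ and $\|P\|_F\le\frac94\|A\|_F$. The rows of $P$ are $p^i=\|p^i\|u_i^*$, so
$$\operatorname{Re}\operatorname{tr}(AP^*)=\sum_i\|p^i\|\operatorname{Re}(x^iWu_i)\le\|P\|_F\Big(\sum_i|x^iWu_i|^2\Big)^{1/2}.$$
Hence the sum in (b) is at least $\|A\|_F^2/81$.

For (c), write $\xi_j=a_j^*(a\Delta+z)W$. Here $\Delta_{\mathcal R}=X_{\mathcal R}$, $\Delta_{\mathcal T}=-\bar F_{\mathcal T}^\dagger(\bar F_{\mathcal R}X_{\mathcal R}+\bar Z)$, and the other rows of $\Delta$ vanish. Isotropy gives the mean. Since $\|\bar F_{\mathcal T}^\dagger\|^2\le2/m$, we have $\Delta^*\Delta\preceq9G+4E$. The noise is centered and independent of $a$, so (2) yields
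$$\mathbb E[\xi_j^*\xi_j]\preceq W\big(\mu(9G+4E)+2\sigma^2I\big)W.$$
Now use (8), $\sigma^2\le\nu$ and $S\sigma^2\le\nu\Lambda$. ∎

The next lemma makes the cost of Phase 2 independent of the dynamic range.

**Lemma 5:** Let $\mathcal I\supset\mathcal R_0\supsetneq\dots\supsetneq\mathcal R_q=\emptyset$ and $\lambda_t=\max_{i\in\mathcal R_t}\ell_i(\mathcal R_t)$. Suppose that $\ell_i(\mathcal R_t)\le\lambda_t/4$ for all $t<q$ and $i\in\mathcal R_{t+1}$. Then $\sum_{t<q}1/\lambda_t\le4|\mathcal R_0|+2\kappa$.

*Proof:* Let $k_t=|\mathcal R_t\setminus\mathcal R_{t+1}|$ and $t<q-1$. If $k_t\lambda_t>1/2$, then $1/\lambda_t<2k_t$. Otherwise the removed rows have total leverage at most $1/2$, so $G_{\mathcal R_{t+1}}+\nu I\succeq\frac12(G_{\mathcal R_t}+\nu I)$. The remaining scores at most double, which gives $\lambda_{t+1}\le\lambda_t/2$. In both cases,
$$1/\lambda_t\le2k_t+1/(2\lambda_{t+1}).$$
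Also $1/\lambda_{q-1}\le\kappa$ by (4). Summing and rearranging proves the claim. ∎

We now define an *ideal run* on $\mathrm E_{\rm cond}\cap\mathrm E_{\rm noise}$. It differs from Definition 2 in three ways.

- It skips screening and uses $\mathcal L=\mathcal I\setminus\mathcal T$.
- Its ordering block is extended by infinitely many independent rows.
- Any estimate in Step 3 with error above $\sqrt{n_0/n}$ is *corrected* to the true mean.

The ideal run does not depend on the screening block.

**Lemma 6:** There is an absolute constant $C_1$ such that, if $m\ge C_1\mu(\kappa L+\Gamma)$, the ideal run reaches $\mathcal T=\mathcal I$ using at most $m$ ordering rows and at most $(h+8)K^2$ batches.

*Proof:* Consider a round with $\mathcal R=\mathcal I\setminus\mathcal T\neq\emptyset$ and $d=d(\mathcal R)$. Let $w_i$ be the norm of the mean of the statistic of $i$. Then $|v_i-w_i|\le\theta_n$ and $w_i^2\le\beta$. Call $i$ *prominent* if $w_i^2\ge1/(2\beta\kappa)$. For large $C_1$, prominent indices satisfy $w_i>16\beta\tau$. Since $w_i>8\beta\theta_n$ implies $i\in\mathcal V_n$,
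$$i\text{ prominent and }n>64\beta^2n_0/w_i^2\quad\Longrightarrow\quad i\in\mathcal V_n.\tag{9}$$
A round that ends adds at least one index and uses fewer rows than twice its last batch size.

*Phase 1.* Lemma 4(b) gives $\sum_iw_i^2\ge d/\beta$. The indices that are not prominent contribute at most $|\mathcal R|/(2\beta\kappa)\le d/(2\beta)$. Because $\sum_{k\le K}1/k\le\Lambda$, there is a $k\ge1$ such that $k$ prominent indices have $w_i^2\ge d/(2\beta\Lambda k)$.

By (9), $|\mathcal V_n|\ge k$ for all $n>n_*:=128\beta^3n_0\Lambda k/d$. The bound $w_i^2\le\beta$ shows that $n_*\ge n_0$. The first batch size above $n_*$ is therefore at most $2n_*\le hn_0\Lambda k/D$, and the round ends no later than this batch.

By the stopping rule and Lemma 4(b), the last size satisfies
$$n\le\beta hn_0\,|\mathcal U_n|\,\frac{\Lambda}{\Lambda+d}.$$
We have $d\ge d_{k'}$ for all $k'\le|\mathcal R|$. Summing over the rounds, Phase 1 uses at most $2\beta hn_0\Gamma/\Lambda\lesssim\mu\Gamma$ rows. The stopping rule also gives $n\le hn_0K$. So each round has at most $hK$ batches, and Phase 1 has at most $hK^2$.

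*Phase 2.* Let $\mathcal R_0$ be the set of missing indices at the switch. Then $d(\mathcal R_0)\le\beta\Lambda$, so (4) gives $|\mathcal R_0|\Lambda\le(\beta+1)\Gamma$.

In a given round, let $\lambda\ge1/\kappa$ be the largest leverage score. Its index has $w_i^2\ge\lambda/\beta$ and is prominent. By (9), the round ends with
$$n\le m/(8K)+129\beta^3n_0/\lambda.$$
At that batch some index has $w_i>6\beta\theta_n$, so $\lambda>36\beta\theta_n^2$. Every index left out of $\mathcal U_n$ has $w_i\le3\theta_n$, and hence leverage at most $9\beta\theta_n^2\le\lambda/4$. Lemma 5 now bounds the rows used in Phase 2 by
$$m/4+258\beta^3n_0(4|\mathcal R_0|+2\kappa)=m/4+O(\mu(\Gamma+\kappa\Lambda)).$$

For large $C_1$, the two phases together use at most $m$ rows. Each batch of Phase 2 has at least $m/(8K)$ rows, so there are at most $8K$ such batches. ∎

## 4. Main results

We first give the general sufficient condition. We then specialize it and prove a converse.

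**Theorem 7:** There is an absolute constant $C$ with the following property. In the model of Sec. 2, for every fixed $X$, if
$$M\ge C\mu\Big(\kappa\log\frac{2N}\delta+\Gamma\Big),\tag{10}$$
then the decoder of Definition 2 fails with probability at most $\delta+\mathbb P\{\mathrm E_{\rm cond}^c\}$.

*Proof:* For large $C$, Lemmas 3 and 6 apply and $m\ge c_0cL$. Fix a fitting block in $\mathrm E_{\rm cond}\cap\mathrm E_{\rm noise}$ and consider the ideal run.

In Phase 1 the statistics are scalar. In Phase 2 we have $d\le\beta\Lambda$ throughout, by monotonicity. By Lemma 4(c), every statistic therefore has a covariance of norm at most $\beta\mu$ and trace at most $\beta(\beta+1)\mu\Lambda$. By the choice of $b$, the error bound of Lemma 1 is at most $\sqrt{n_0/n}$ for an ordering batch and at most $\tau$ for the screening block.

First, we consider ordering. Given the past, each batch consists of fresh independent rows. By Lemma 6, the probability that any correction occurs is at most $(h+8)K^3e^{-c\Lambda}\le\delta/4$.

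Second, we consider screening. The ideal run visits at most $K+1$ sets $\mathcal T$, and it is independent of the screening block. Condition on the run and evaluate Step 2 at each of these sets, in the corresponding phase. The probability that any estimate has error above $\tau$ is at most $(K+1)Ne^{-cL}\le\delta/4$.

Suppose that neither bad event occurs. We show by induction that the decoder follows the ideal run. Assume that both have the same set $\mathcal T$, the same phase and the same unused rows.

- If $j\notin\mathcal I$, the statistic of $j$ has mean zero, so $j\notin\mathcal L$.
- If $i$ belongs to a set $\mathcal U_n$ of the ideal run, then $w_i>2\theta_n-\theta_n\ge2\tau$. Its screening estimate has norm above $\tau$, so $i\in\mathcal L$.

Hence $\mathcal L$ lies in $\mathcal I\setminus\mathcal T$ and contains every ideal set $\mathcal U_n\supset\mathcal V_n$ of this round. In particular, it is nonempty unless $\mathcal T=\mathcal I$. The two procedures form the same sets $\mathcal U_n$ and $\mathcal V_n$, stop at the same batch and add the same indices.

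By Lemma 6, the ordering block suffices. At $\mathcal T=\mathcal I$ the list is empty, and the decoder outputs $\mathcal I$. Adding the failure probabilities, including that of Lemma 3, completes the proof. ∎

**Corollary 8:**

(a) Let the entries of $F$ be bounded. For every $X$, the failure probability is at most $2\delta$ if
$$M\ge C\mu\Big(K\log\frac{2K}\delta+\kappa\log\frac{2N}\delta\Big),$$
where $C$ is an absolute constant.

(b) Let $\delta=1/K$, $X\in\mathcal X_r$ and $r+\log N\ge\log^2K$. The failure probability is at most $2/K$ if
$$M\ge C'\Big(\frac Kr\log\frac NK+K\Big),\tag{11}$$
in each of the following cases.

- (i) The variables $av$, for unit vectors $v$, have sub-Gaussian norm at most $B$. The support is arbitrary, and $C'$ depends only on $B$.
- (ii) The entries are bounded, $K\le N^{1-\varepsilon}$, and $\mathcal I$ lies outside a family containing at most a fraction $\eta$ of the $K$-sets. Here $\varepsilon,\eta\in(0,1)$ are arbitrary, the family does not depend on the signal values, and $C'$ depends only on $\mu,\varepsilon,\eta$.

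*Proof:* (a) The matrices $a_{\mathcal I}^*a_{\mathcal I}$ have mean $I$ and norm at most $\mu K$. The matrix Chernoff bound [19] gives $\mathbb P\{\mathrm E_{\rm cond}^c\}\le2Ke^{-m/(8\mu K)}\le\delta$. Apply Theorem 7 with $\Gamma\le K\Lambda$.

(b) Here $\Lambda\le3\log K$ and $L\le3\log N$. Splitting the sum in (4) at $k=r$ gives
$$\Gamma\lesssim\Lambda^3+\frac{K\Lambda^2}{\Lambda+r}\lesssim K+\frac{K\log^2K}{r+\log K}.\tag{12}$$
The assumption $\log^2K\le r+\log N$ thus yields $\kappa L+\Gamma\lesssim K+\frac Kr\log N$. It also implies $\log K\le2(r+\log(N/K))$. So (11) implies (10). In case (i), we may take $\mu\lesssim B^4$ by the Cauchy–Schwarz inequality.

It remains to show that $\mathbb P\{\mathrm E_{\rm cond}^c\}\le1/K$. Multiply $a_{\mathcal I}$ by an independent uniform phase, which leaves the Gram matrix unchanged. Let $\zeta\in\mathbb R^q$, with $q=2K$, consist of $\sqrt2$ times its real and imaginary parts. Then $\zeta$ is centered and isotropic. The event $\mathrm E_{\rm cond}$ holds if the sample second-moment matrix $\hat\Sigma$ of $m$ copies satisfies $\|\hat\Sigma-I\|\le1/2$.

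In case (i), this has probability at least $1-2e^{-K}\ge1-1/K$ once $m/K$ exceeds a constant depending on $B$ [20, Theorem 5.39].

In case (ii), put $p=2/(1-\varepsilon)$. We use Bourgain's $\Lambda(p)$ theorem [21] in its random-subset form. For a uniformly bounded orthonormal system of $N$ functions and $K\le N^{2/p}$, all but a fraction $\eta$ of the $K$-sets satisfy
$$(\mathbb E|a_{\mathcal I}v|^p)^{1/p}\le B'\|v\|\quad\text{for all }v,$$
where $B'$ depends only on $p,\eta,\mu$. For a centered isotropic vector with such a moment bound and $m\ge2q$, Tikhomirov [22] proved that, with probability at least $1-1/q$,
$$\|\hat\Sigma-I\|\le C(p,B')\Big[\frac{\max_{l\le m}\|\zeta_l\|^2}m+\Big(\frac qm\Big)^{1-2/p}\log^4\frac mq+\Big(\frac qm\Big)^{1-2/\min(p,4)}\Big].$$
Since $\|\zeta\|^2\le2\mu K$, the right side is at most $1/2$ once $m/K$ exceeds a constant depending on $\mu,\varepsilon,\eta$. ∎

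For the converse, index the columns by $\mathbb F_2^n$ and take the Walsh rows $a_j=(-1)^{t\cdot j}$, with $t$ uniform in $\mathbb F_2^n$. We adapt the coupon-collector obstruction of [23] and the subspace construction of [24] to $S$ vectors.

**Theorem 9:** Let $N=2^n$, $K=2^k$, $16\le K\le N/4$, $1\le S\le K$ and $\nu>0$. Consider Walsh rows and any decoder, even without noise.

(a) If its failure probability is at most $1/4$ for every $X\in\mathcal X_S$, then $M>(K-1)\log(K/8)$.

(b) If its failure probability is at most $1/4$ for every $X$ with $\kappa\le4K/S$, then in addition $M\ge\frac K{2S}\log(N/K)$.

*Proof:* (a) Fix a subgroup $\mathcal H$ of size $K$, distinct $j_1,j_2\in\mathcal H$, and $j_0\notin\mathcal H$. Put $\mathcal J=(\mathcal H\setminus\{j_1,j_2\})\cup\{j_0\}$. Under hypothesis $l\in\{1,2\}$, the support is $\mathcal J\cup\{j_l\}$ and row $j_l$ is a fixed real vector $x$ with $\|x\|^2=\nu$. The rows in $\mathcal J$ are independent $\mathcal N(0,\omega^2I)$.

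As $\omega\to\infty$, $d(\mathcal R\cap\mathcal J)$ tends in probability to $\min(|\mathcal R\cap\mathcal J|,S)$. Also $d(\{j_l\})=1/2$. Hence $\mathbb P\{X\in\mathcal X_S\}\to1$.

The restriction of a row of $F$ to $\mathcal H$ is a uniform character of $\mathcal H$. Among the $K/2$ characters $\chi$ with $\chi(j_1)\ne\chi(j_2)$, let $U$ count those that never occur. If $M\le(K-1)\log(K/8)$, then $\mathbb EU=\frac K2(1-1/K)^M\ge4$. The indicators in $U$ are negatively correlated, so Chebyshev's inequality gives $\mathbb P\{U=0\}\le1/4$.

Given such a missing character, let $v=\chi(j_1)\chi$ on $\mathcal H$ and $v=0$ elsewhere. Then $Fv=0$, $v_{j_1}=1$ and $v_{j_2}=-1$. The map $X\mapsto X-vx$ preserves $Y$, moves $x$ from row $j_1$ to row $j_2$, and shifts the Gaussian rows by amounts that do not depend on $\omega$. For such $F$, the total variation distance between the two laws of $Y$ tends to zero. The average failure probability is at least $3/8-o(1)$, a contradiction.

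(b) The class contains $\mathcal X_S$, so (a) applies. Draw an injective linear map $A:\mathbb F_2^k\to\mathbb F_2^n$ uniformly, and fix distinct $v_1,\dots,v_S\in\mathbb F_2^k$. Let $\mathcal I$ be the image of $A$, and set $X_{Au,s}=\sqrt\nu\,(-1)^{u\cdot v_s}$.

Then $G_{\mathcal R}\preceq\nu KI$ and $\operatorname{tr}G_{\mathcal R}=\nu S|\mathcal R|$. So $d(\mathcal R)\ge S|\mathcal R|/(K+1)$ and $\kappa\le2K/S$.

The row indexed by $t$ gives $y_s=K\sqrt\nu\,\mathbf 1\{A^Tt=v_s\}$. Since $A^Tt$ is uniform, this observation has entropy at most $\frac SK\log(eK)\le Sk/K$. The support is uniform on at least $2^{k(n-k)}$ subspaces and is independent of $F$. Fano's inequality gives
$$\tfrac34k\log(N/K)\le MSk/K+\log2.$$
As $\log2\le\frac18k\log(N/K)$, the claim follows. ∎

**Comments:** First, Corollary 8(a) and Theorem 9 determine the Walsh case up to constants. For the parameters of Theorem 9 and the class $\kappa\le4K/S$, the least sufficient $M$ is of order $K\log K+\frac KS\log(N/K)$. The bound of [1] therefore cannot hold on every Walsh support.

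Second, $\mathcal X_S$ is a satisfiable form of the hypothesis $\lambda_{\min}>\sigma_n^2$ of [1]. With a common Gaussian matrix, the covariance there is $(G_{\mathcal R}+\sigma^2I)\otimes I$, where $\mathcal R$ is the set of missed indices. The hypothesis then asks for $\operatorname{rank}X_{\mathcal R}=S$, which is impossible when $|\mathcal R|<S$. Suppose instead that $\operatorname{rank}X_{\mathcal R}=\min(|\mathcal R|,S)$ for all $\mathcal R$, with $S\le K$ and the nonzero rows fixed. For Gaussian $F$ and $\delta=1/\log N$, Theorem 7 gives a vanishing failure probability with $M=O(\frac KS\log N)$, the constant depending on the signal and the noise. This is the conclusion of [1] for $N\to\infty$.

Third, the condition depends on rank rather than on angles. Let $\psi$ be the squared spectral norm of $X_{\mathcal I}$ after its rows are normalized, which is the parameter of [6] for isotropic designs. Let $\rho$ be the least nonzero row norm. Shrinking all nonzero rows to norm $\rho$ shows that $d(\mathcal R)\ge\rho^2|\mathcal R|/(\rho^2\psi+\nu)$, so $\kappa\le\psi+\nu/\rho^2$. The gap can be large. If $X$ is multiplied on the right by $I+t\,vv^*$ for a generic $v$, then $\psi\to K$ as $t\to\infty$, while $\kappa$ and $\Gamma$ do not increase.

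Last, we note the limits of the result. The guarantees are for each fixed signal. When $r+\log N<\log^2K$, the last term of (12) remains, and we do not know whether it is needed for well-conditioned $F_{\mathcal I}$. Optimality is claimed only for Walsh rows. For Gaussian rows at a high signal-to-noise ratio, exhaustive search can use fewer measurements [5].

## 5. Conclusions

We have proved a finite-sample sufficient condition for exact joint support set reconstruction in noise, with dependent columns and a polynomial-time decoder. The signal enters only through the effective ranks of its sets of rows. For $X\in\mathcal X_r$ and $r+\log N\ge\log^2K$, the bound $O(\frac Kr\log(N/K)+K)$ holds for sub-Gaussian rows. It also holds for bounded entries on most supports when $K\le N^{1-\varepsilon}$. For bounded entries and arbitrary supports, $O(K\log K+\kappa\log N)$ suffices, and Walsh matrices require both terms in the worst case.
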